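# The Exact Price of Recoverability in Model Predictive Shielding

Claude

*Autonomous unpublished manuscript*

## Abstract

Model predictive shielding (MPS) admits a learned action only if the agent can still be brought to rest within a horizon $N$. We determine how much return this requirement costs, compared with the best of *all* safe policies. Consider a mechanical system with convex actuator limits, in any dimension and among arbitrary static obstacles, and let $\tau$ be its braking time in free space. The worst-case loss of normalized return is exactly $1-\tanh(N/\tau)$. A shield attains this bound by slowing down a single rollout of the learned policy. It keeps every policy safe, and it never overrides a safe policy that leaves a fraction $\varepsilon$ of its actuation unused. Beyond the current control period it looks ahead $\tau\ln(1/\varepsilon)/(2-2\varepsilon)$ seconds, and no shield with these two properties can use less. In contrast, planning against a fixed braking policy can lose nearly all of the return at every planning depth. For moving environments we find a sharp threshold. Below it a logarithmic horizon still suffices, and we give the optimal constant. Above it there are safe motions with actuation to spare that can never be stopped.

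## 1 Introduction

Provably safe reinforcement learning (PSRL) seeks policies that earn high return and never violate a safety constraint, even during training. In principle these goals are compatible. A filter that blocks only the actions leading out of the *viability kernel*, the set of states from which safety can be maintained forever, excludes no safe policy [7]. But the kernel is out of computational reach for high-dimensional robots.

Model predictive shielding [2] replaces the kernel by a test that can be simulated: can a backup policy stop the robot safely within a fixed horizon? Banerjee, Rahmani, Biswas and Dillig [1] observed that this can obstruct the task. Their dynamic variant, DMPS, chooses recovery actions with a planner of depth $n$, and they bound its *recovery regret* by $O(\gamma^n)$, where $\gamma$ is the discount factor.

That bound leaves out the cost of the test itself. The planner may visit only recoverable states, while the best safe policy need never be able to stop. No amount of learning or planning removes this part of the loss, and we show that in DMPS it can be almost total. The underlying question is whether a finite-horizon shield can be nearly optimal for nonlinear robots in clutter, and how long its horizon must be.

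We answer this question exactly for mechanical systems. The key fact is that a safe trajectory with a little unused actuation contains its own emergency stop. The robot stays on the same path and spends the unused actuation on braking. At the lower speed the path requires less force, which frees more for braking. The spare actuation therefore grows exponentially, and a reserve $\varepsilon$ yields a full stop in time $O(\log(1/\varepsilon))$. The shape of the obstacles never enters. When obstacles move, braking also puts the robot behind schedule, and the competition between these two effects produces a threshold.

Our contributions are as follows. First, we prove that recoverability within time $N$ costs at most $1-\tanh(N/\tau)$, both in velocity and in return. A horizon of three braking times thus loses less than $0.005$, for every discount factor. Second, we give a shield that achieves this with one rollout per decision. Third, we prove matching lower bounds, including one on the lookahead of any simulation-based shield. Lastly, we locate the exact threshold at which recoverability fails in moving environments.

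## 2 Related Work

***Safety Shielding.*** MPS [2], predictive safety filters [3] and gatekeeper [4] all maintain a finite safe trajectory into an invariant set; see [5] for a recent comparison of backup-based filters. Gatekeeper rolls out the nominal policy before switching to a backup, and we use such rollouts too. Stopping along the intended path is also an established technique in shielding [6, 8]. Our contribution concerns when such a stop *exists*, how long it takes, and what requiring it costs. The optimality theorem of [7] assumes a filter that is already least restrictive.

***Viability and Reachability.*** For linear systems with convex constraints, backward reachable sets converge exponentially to the maximal invariant set under mild conditions [9, 10]. The proof in [10] takes convex combinations of trajectories, which obstacles and nonlinear dynamics both rule out. For manipulators, La Rocca, Saveriano and Del Prete [11] show by uniform time scaling that the kernel is star-shaped in the velocities. They *assume* that every viable state can reach an equilibrium (their Assumption 2). In continuous time and for finite braking time, Theorem 5.1 proves this up to closure, with a sharp rate. Theorem 6.1 shows that among obstacles the closure is needed. We know of no earlier rate that is uniform over nonconvex environments.

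***Classical Control.*** The identity describing forces under time scaling is due to Hollerbach [12]. It underlies time-optimal path parameterization [13] and online trajectory scaling [14], which treat a given path. Donald et al. [15] use uniform slowdown to create acceleration slack in kinodynamic planning. We use the same identity to construct one braking profile that works for all paths, and we prove it optimal in the worst case.

## 3 Preliminaries

***Systems.*** A state is a triple $(t,q,v)$ of time, configuration $q\in\mathbb R^d$ and velocity. A *trajectory* is a curve with locally Lipschitz derivative that satisfies, almost everywhere,

$$M(t,q)\ddot q+C(t,q,\dot q)+B(t,q)\dot q+g(t,q)=u\in U(t,q).\tag{1}$$

Here $M$ and $B$ are matrices, and $C(t,q,\sigma v)=\sigma^2C(t,q,v)$ for $\sigma\ge0$. The set $U(t,q)$ is closed, convex and contains $g(t,q)$, so the robot can hold still.

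A trajectory is *safe* if $(q,\dot q)$ stays in a set $Z$. We assume only that $Z$ is closed under slowing down: $(q,v)\in Z$ implies $(q,\sigma v)\in Z$ for $\sigma\in[0,1]$. This allows arbitrary obstacles, self-collision constraints and speed limits. The model covers double integrators, manipulators and centrally controlled teams. It covers differential drive by placing the rolling constraint in $Z$ and the constraint forces in $U$.

The system is *static* if $B=0$ and nothing depends on $t$. For moving obstacles we use coordinates that move with them, so that being at rest means being carried along. This produces the term $B$ and the time dependence.

***Load and Reserve.*** The *load* of a force $f$ is

$$\|f\|_{t,q}=\inf\{c>0: g(t,q)+f/c\in U(t,q)\}.$$

It is subadditive and positively homogeneous, and $g+f\in U$ exactly when $\|f\|\le1$. Throughout, $\varepsilon\in(0,1)$ and $\theta=1-\varepsilon$.

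A trajectory of a static system has *reserve* $\varepsilon$ if $\|u-g\|\le\theta$ almost everywhere. The system has *braking time* $\tau>0$ if $\|-M(q)v\|\le\tau$ on $Z$. For a point mass with acceleration limit $a$ and speed limit $\bar v$, reserve $\varepsilon$ means $|u|\le\theta a$, and $\tau=\bar v/a$.

***PSRL.*** The robot starts at rest in $Z$. Every $h$ seconds a deterministic policy maps the state to an action, which is a trajectory segment of duration $h$. The normalized return is

$$J=\beta\int_0^\infty e^{-\beta t}\,r(q,\dot q)\,dt,\qquad \gamma=e^{-\beta h}.$$

The reward $r$ takes values in $[0,1]$ and satisfies $r(q,\sigma v)\ge\sigma r(q,v)$ for $\sigma\in[0,1]$. This includes all measurable rewards of position, and rewards proportional to progress. We write $V^*$ for the supremum of $J$ over safe trajectories, and $\mathrm{Viab}$ for the set of states from which an infinite safe trajectory starts.

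## 4 Model Predictive Shielding

Let $\mathrm{Rec}_N$ be the set of states from which some safe trajectory reaches zero velocity within time $N$. Since the robot can hold still, $\mathrm{Rec}_N\subseteq\mathrm{Viab}$. MPS and DMPS confine the state at each decision to a subset of $\mathrm{Rec}_N$, namely the states from which one fixed backup policy stops safely.

***Example.*** Take a planar point mass with $|u|_\infty\le1$ and Euclidean speed at most $1$, on the track $1\le|q|\le1+w$, where $0<w\le1$. It starts on the unit circle, and its reward is its speed. It can follow that circle at speed $\tanh t$, because $|u|\le\tanh^2t+\operatorname{sech}^2t=1$. Hence $V^*\ge1-\beta\ln2$.

Let the backup brake in a straight line. Stopping takes distance at least $|v|^2/(2\sqrt2)$, and no segment in the track is longer than $2\sqrt{3w}$. Every state that this backup recovers therefore has $|v|\le4w^{1/4}$. Allowing for acceleration between decisions, DMPS earns at most $4w^{1/4}+h$, whatever its planning depth and whatever it learns. For small $w$, $h$ and $\beta$, it loses nearly everything.

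### 4.1 Recovery Regret

Recovery regret [1] is the discounted average of $V^*(x)-Q^*(x,a)$ over visited states $x$, counted when the shield substitutes the action $a$. The proof of the $O(\gamma^n)$ bound compares the planner's output with an optimal action sequence. That comparison requires the sequence to satisfy the planner's recoverability constraint. So the bound is relative to the best *backup-recoverable* policy.

It does not hold relative to the best safe policy. In the example, let the learned policy be an optimal safe policy. Telescoping the value differences shows that the recovery regret equals $(1-\gamma)(V^*-J(\pi_{\rm dmps}))$, which does not tend to zero with $n$.

We therefore study the missing term. Let $V_N$ be the supremum of $J$ over trajectories that stay in $\mathrm{Rec}_N$. The *price of recoverability* is $V^*-V_N$. Every shield that keeps an $N$-second stop available at all times pays at least this price, however it chooses its backup.

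## 5 Time-Scaled Model Predictive Shielding

Time-scaled MPS (TMPS) builds its backup from the trajectory $q$ that the learned policy would follow. Set the clock to zero when braking begins. For a parameter $\Lambda\in(0,2]$, let the *profile* $\sigma$ solve

$$\tau\dot\sigma=-\big[\varepsilon\sigma^2+\Lambda\sigma(1-\sigma)+(1-\sigma)^2\big],\qquad\sigma(0)=1,\tag{2}$$

until it reaches zero, and let it remain zero afterwards. The backup is

$$\tilde q(t)=q(s(t)),\qquad s(t)=\int_0^t\sigma.\tag{3}$$

The profile does not depend on the path or on the obstacles, so it is computed once. For static systems we take $\Lambda=2$, and (2) becomes $\tau\dot\sigma=-(1-\theta\sigma^2)$.

### 5.1 Optimal Recovery

**Theorem 5.1.** *Every static system with braking time $\tau$ has the following properties.*

*(a) If $q$ is safe and has reserve $\varepsilon$ on $[0,L_\varepsilon]$, then $\tilde q$ is a safe trajectory that stops at time $N_\varepsilon$, where*

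$$L_\varepsilon=\frac{\tau}{2\theta}\ln\frac1\varepsilon,\qquad N_\varepsilon=\tau\,\frac{\operatorname{artanh}\sqrt\theta}{\sqrt\theta}.$$

*(b) For $N>0$, if $(q,v)\in\mathrm{Viab}$ then $\big(q,\tanh(N/\tau)\,v\big)\in\mathrm{Rec}_N$.*

*(c) For $N>0$ and every discount rate, $V^*-V_N\le1-\tanh(N/\tau)\le2e^{-2N/\tau}$.*

Part (a) converts safety for a logarithmic time into safety forever. Part (b) shows that the finite-horizon sets approach the viability kernel exponentially fast. No clearance from the obstacles is required.

In a moving environment, the braking robot reaches $q(s)$ at a later time $t$, when the forces it needs may have changed. We say that $q$ has *type* $(\varepsilon,\tau,b,\kappa)$, with $b,\kappa\ge0$, if for almost every $s$ and all $t\ge s$,

$$\|M\ddot q+C+B\dot q\|\le\theta+\kappa(t-s),\qquad\|-M\dot q\|\le\tau,\qquad\|B\dot q\|\le b.\tag{4}$$

In (4), $q$, $\dot q$ and $\ddot q$ are evaluated at $s$, while the coefficients and the load are evaluated at time $t$. Thus $\kappa$ is the extra load per second of delay. In a static system with braking time $\tau$, reserve $\varepsilon$ gives type $(\varepsilon,\tau,0,0)$.

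**Theorem 5.2 (Simplified).** *Suppose that $b<2$ and $b+2\sqrt{\kappa\tau}\le2$, and put*

$$\Lambda=\tfrac12\Big(2-b+\sqrt{(2-b)^2-4\kappa\tau}\Big).\tag{5}$$

*Every state on an infinite safe trajectory of type $(\varepsilon,\tau,b,\kappa)$ is recoverable within time $(\tau/\Lambda)\ln(10/\varepsilon)$.*

Appendix A.1 gives the extended statement and the proofs. Appendix A.2 verifies the hypothesis in three cases, for a point mass with $|u|\le a$ and speed at most $\bar v$ relative to the obstacles.

| Motion of the obstacles | Sufficient condition |
|---|---|
| Rigid translation with acceleration at most $\alpha<a$ and jerk at most $j$ | $j\bar v\le(a-\alpha)^2$ |
| Rigid planar rotation at rate $\omega$ within radius $R$, as for a single gate in [1] | $\omega\bar v+\omega^2R<a$ |
| A smooth, compactly supported steady flow, as for concentric gates | The flow is slow enough |

### 5.2 Training Algorithm

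Fix a profile, and let $L$ be the final value of $s$. The shield always stores a safe trajectory that ends at rest. Initially this trajectory is constant.

**Algorithm 1: one control period of TMPS.**

1. Simulate the learned policy from the current state for $h+L$ seconds.
2. Form a candidate that follows this rollout for $h$ seconds and then applies (3) to the remainder.
3. If the candidate satisfies (1) and stays in $Z$, store it.
4. Otherwise, penalize the proposed action. Optionally, let a planner propose other rollouts, ranked with the learned $Q$-function as in [1], and store the best candidate that passes steps 2 and 3.
5. Execute the next $h$ seconds of the stored trajectory, and pass the transition to the learner.

**Theorem 5.3.** *TMPS keeps the system safe for every sequence of learned policies. Under the hypothesis of Theorem 5.2, with profile (2) and $\Lambda$ from (5), it never overrides a policy whose own trajectory is safe and has type $(\varepsilon,\tau,b,\kappa)$. In a static system with braking time $\tau$, for each $N>0$ there is a profile with stopping time $N$ such that*

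$$\sup_\pi J(\pi\text{ shielded by TMPS})\ge V^*-\big(1-\tanh(N/\tau)\big).$$

None of these guarantees needs the planner. If one does plan, the analysis of [1] now yields a bound against the true optimum. The first lemma of [1, Appendix A.1] shows that an exact planner of depth $n$, whose terminal $Q$-function is uniformly within $e$ of the optimal one, loses at most $2e\gamma^n$ per decision. Apply it at every decision of the static problem restricted to $\mathrm{Rec}_N$. With Theorem 5.1(c), this gives

$$V^*-J\le1-\tanh(N/\tau)+\frac{2e\gamma^n}{1-\gamma}.$$

## 6 Lower Bounds

### 6.1 Static Environments

Say that a shield has *lookahead* $H$ if it learns about $Z$ only by submitting trajectories of duration at most $H$ from the current state, and observing when they first leave $Z$. It may submit any number of them at each decision. It may also know the dynamics and the learned policy completely. TMPS has lookahead $h+L_\varepsilon$, since the slowed rollout stays in $Z$ whenever the rollout does.

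**Theorem 6.1.** *The following hold already for a planar point mass with a square actuator set, over static environments with braking time $\tau$.*

*(a) No recovery method improves the time $N_\varepsilon$ in Theorem 5.1(a) or the factor $\tanh(N/\tau)$ in Theorem 5.1(b). Some viable states lie in no $\mathrm{Rec}_N$.*

*(b) The supremum of $V^*-V_N$ over environments, rewards and discount rates is exactly $1-\tanh(N/\tau)$.*

*(c) Suppose that, in every such environment, a shield with lookahead $H$ keeps every policy safe and never overrides a safe policy with reserve $\varepsilon$. Then $H\ge h+L_\varepsilon$.*

Part (c) does not assume that the shield uses a backup policy. In this worst-case sense, unlimited search does no better than one rollout. The proof is in Appendix A.3.

### 6.2 Moving Environments

Fix $\tau>0$, $0\le b<2$ and $\kappa\ge0$. Let $N^*(\varepsilon)$ be the infimum of those $N$ for which, in every system, every infinite safe trajectory of type $(\varepsilon,\tau,b,\kappa)$ starts in $\mathrm{Rec}_N$.

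**Theorem 6.2.**

*(a) If $b+2\sqrt{\kappa\tau}\le2$, then $N^*(\varepsilon)/\ln(1/\varepsilon)\to\tau/\Lambda$ as $\varepsilon\to0$, with $\Lambda$ as in (5).*

*(b) If $b+2\sqrt{\kappa\tau}>2$, then $N^*(\varepsilon)=\infty$ for all sufficiently small $\varepsilon$. More precisely, there is a corridor of positive width and an infinite safe trajectory of that type from whose initial state no safe trajectory ever stops.*

For $b=0$, the example is a point mass in a rigid tube that is shaken with arbitrarily small amplitude. The threshold is then

$$(\text{jerk of the tube})\times(\text{speed})=(\text{acceleration limit})^2.$$

The transition is abrupt. As the jerk rises to the threshold, the coefficient of $\ln(1/\varepsilon)$ only doubles, from $\tau/2$ to $\tau$. Beyond the threshold no horizon suffices, because the delay caused by braking uses up the reserve faster than slowing down restores it. The proof is in Appendix A.4.

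## 7 Limitations

### 7.1 Determinism

Like [1], Algorithm 1 assumes an exact model and exact safety checks. Our model also lets the input vary within a control period. Appendix A.5 shows that logarithmic recovery persists under adversarial force disturbances, in discrete time, and under jerk or snap limits. With disturbances, a single rollout no longer verifies safety.

### 7.2 Computational Overhead

TMPS admits near-optimal policies at low cost. Finding such a policy is still the learner's task, and we prove nothing about how long that takes. We report no experiments.

### 7.3 Scope of the Model

The robot must be able to hold still and to brake along its path. This excludes fixed-wing flight and underactuated balancing. Moving obstacles must be stationary in some smooth moving coordinates. The lower bounds are worst-case statements, proved in narrow corridors traversed at a speed limit.

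## 8 Conclusions

For mechanical systems among static obstacles, a finite-horizon shield can be exponentially close to the best safe policy. The worst-case loss is exactly $1-\tanh(N/\tau)$, and it is attained by deriving the backup from the learned policy's own path. In moving environments, logarithmic recovery is guaranteed exactly up to the threshold $b+2\sqrt{\kappa\tau}=2$.

## A Supplemental Materials

### A.1 Proofs of Theorems 5.1–5.3

Let $N$ be the time at which the profile (2) reaches zero. Put $L=s(N)$, and call $D(t)=t-s(t)$ the *delay*. The extended form of Theorem 5.2 is as follows.

**Theorem A.1.** *Let $b<2$ and $b+2\sqrt{\kappa\tau}\le2$, and define $\Lambda$ by (5). Let $q$ be a safe trajectory on $[0,L]$ that satisfies (4) for $0\le t-s\le\tau/\min(1,\Lambda)$. Then $\tilde q$ is a safe trajectory with the same initial state, and it stops at time $N\le(\tau/\Lambda)\ln(10/\varepsilon)$.*

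We first collect the properties of the profile.

**Lemma A.2.** *For $\Lambda\in(0,2]$ we have $N\le(\tau/\Lambda)\ln(10/\varepsilon)$, and on $[0,N]$,*

$$\sigma D\le\frac{\tau}{\Lambda}(1-\sigma),\qquad 0\le D\le\frac{\tau}{\min(1,\Lambda)}.$$

*If $\Lambda=2$, then $N=N_\varepsilon$ and $L=L_\varepsilon$.*

*Proof.* The bracket in (2) is positive on $[0,1]$, so $\sigma$ decreases to zero in finite time. The variable $y=(1-\sigma)/\sigma$ increases from $0$ to $\infty$ and satisfies $\tau\dot y=\varepsilon+\Lambda y+y^2$. Hence

$$\frac N\tau\le\int_0^\Lambda\frac{dy}{\varepsilon+\Lambda y}+\int_\Lambda^\infty\frac{dy}{\Lambda y+y^2}=\frac1\Lambda\ln\Big(2+\frac{2\Lambda^2}{\varepsilon}\Big)\le\frac1\Lambda\ln\frac{10}\varepsilon.$$

Next, $\dot D=1-\sigma\le y\le\tau\dot y/\Lambda$. Integration gives $D\le\tau y/\Lambda$, which is the first inequality. For the second, change variables from $t$ to $\sigma$ and drop the term $\varepsilon\sigma^2$:

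$$D(N)\le\tau\int_0^1\frac{d\sigma}{\Lambda\sigma+1-\sigma}\le\frac\tau{\min(1,\Lambda)}.$$

If $\Lambda=2$, then

$$N=\tau\int_0^1\frac{d\sigma}{1-\theta\sigma^2}=N_\varepsilon,\qquad L=\tau\int_0^1\frac{\sigma\,d\sigma}{1-\theta\sigma^2}=L_\varepsilon.\qquad\square$$

*Proof of Theorem A.1.* The position and velocity of $\tilde q$ are $(q(s),\sigma\dot q(s))$. This pair lies in $Z$, agrees with that of $q$ at time zero, and has zero velocity from time $N$ on. It remains to check (1) on $[0,N)$.

On that interval $s$ is a diffeomorphism onto its image, so null sets pull back to null sets. Almost everywhere, $\ddot{\tilde q}=\sigma^2\ddot q+\dot\sigma\dot q$. The required input $\tilde u$ therefore satisfies

$$\tilde u-g=\sigma^2(M\ddot q+C+B\dot q)+\sigma(1-\sigma)B\dot q+|\dot\sigma|(-M\dot q),$$

with the evaluation convention of (4). By subadditivity, (4), (2) and Lemma A.2,

$$\begin{aligned}\|\tilde u-g\|&\le\sigma^2(\theta+\kappa D)+b\sigma(1-\sigma)+\tau|\dot\sigma|\\&\le\sigma^2+\Big(b+\Lambda+\frac{\kappa\tau}\Lambda\Big)\sigma(1-\sigma)+(1-\sigma)^2.\end{aligned}$$

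By (5), $\Lambda\in(0,2]$ and $b+\Lambda+\kappa\tau/\Lambda=2$. The last line is thus $(\sigma+1-\sigma)^2=1$, so $\tilde u\in U$. $\square$

Theorem 5.2 follows by shifting the clock.

*Proof of Theorem 5.1.* Part (a) is the case $b=\kappa=0$, for which $\Lambda=2$.

For (b), let $q$ be an infinite safe trajectory. Put $c=\tanh(N/\tau)$ and $q_c(t)=q(ct)$. This multiplies velocities by $c$ and the force $u-g$ by $c^2$. So $q_c$ is safe and has type $(1-c^2,c\tau,0,0)$. By Theorem A.1 and Lemma A.2, each of its states is recoverable in time $c\tau\operatorname{artanh}(c)/c=N$.

For (c), let $q$ start at rest, so that $q_c$ has the same initial state. Using $r(q,cv)\ge c\,r(q,v)$ and $0\le r\le1$,

$$J(q_c)\ge\beta\int_0^\infty e^{-\beta s/c}\,r(q(s),\dot q(s))\,ds\ge J(q)-\beta\int_0^\infty\big(e^{-\beta s}-e^{-\beta s/c}\big)ds.$$

The right side equals $J(q)-(1-c)$. Take the supremum over $q$. $\square$

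*Proof of Theorem 5.3.* By induction, the stored trajectory is infinite, safe and passes through the current state. This proves safety.

Suppose that the policy's own trajectory is safe and has the given type. Until the first override, each rollout is a piece of that trajectory. Its candidate passes step 3 by Theorem A.1, so no override occurs.

For the last claim, use the profile with parameters $1-c^2$, $c\tau$ and $\Lambda=2$, whose stopping time is $N$. The state includes the clock, so each $q_c$ above is the trajectory of some policy. That policy is never overridden and earns at least $J(q)-(1-c)$. $\square$

### A.2 Constants for Moving Obstacles

**Lemma A.3.** *Let $U$ be the unit ball of a norm $|\cdot|$. Suppose that $|g|\le\alpha<1$ and that $g$ is $j$-Lipschitz in time. At a fixed configuration, for $t\ge s$,*

$$\|f\|_t\le\frac{|f|}{1-\alpha},\qquad\|f\|_t\le\Big(1+\frac{j(t-s)}{1-\alpha}\Big)\|f\|_s.$$

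*Proof.* The first bound is the triangle inequality. For the second, take $c>\|f\|_s$ and put $D=t-s$. Then $|g(t)+f/c|\le1+jD$. With $m=(1-\alpha)/(1-\alpha+jD)$, convexity gives

$$|g(t)+mf/c|\le m(1+jD)+(1-m)\alpha=1.$$

Hence $\|f\|_t\le c/m$. $\square$

***Translation.*** In the moving frame, $\ddot q+g(t)=u$, where $g$ is the acceleration of the obstacles. After rescaling by $a$, Lemma A.3 gives $\tau=\bar v/(a-\alpha)$, $\kappa=j/(a-\alpha)$ and $b=0$.

***Rotation.*** In the rotating frame, with complex notation and the Euclidean norm, $\ddot q+2i\omega\dot q-\omega^2q=u$. Thus $\tau=\bar v/(a-\omega^2R)$, $b=2\omega\tau$ and $\kappa=0$. The condition in the table is $b<2$.

***Flows.*** Let $\Psi$ be the flow of a smooth compactly supported vector field $F$, run at rate $\nu$. The physical position is $p(s)=\Psi_{\nu s}(q(s))$. Put $X(t,s)=\Psi_{\nu(t-s)}(p(s))$. The quantities in (4) are

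$$g=X_{tt},\qquad B\dot q=2X_{ts},\qquad M\dot q=X_s,\qquad M\ddot q+C=X_{ss}.$$

For bounded $t-s$, $\dot p$ and $\ddot p$, we have $X_s=\dot p+O(\nu)$ and $X_{ss}=O(1)$. Differentiating $X_t=\nu F(X)$ shows that $X_{tt}$ and $X_{ts}$ are $O(\nu)$, as are the $t$-derivatives of all three second derivatives. By Lemma A.3, (4) holds on any fixed bounded range of delays with $\tau=\bar v/a+O(\nu)$ and $b,\kappa=O(\nu)$. So Theorem A.1 applies for small $\nu$, uniformly in $\varepsilon$ and in the obstacles.

### A.3 Proof of Theorem 6.1

Here we also allow $\theta=1$. Fix $\eta\in(0,1)$, and put $\bar v=\tau/(1+\eta)$ and $\tau_\eta=(1-\eta)\bar v$. Let $q=(x,z)$ and $\ddot q=u$, with $|u_x|+|u_z|\le1$.

Let $\varphi$ vanish for $x\le0$. For $x\ge0$, let $\varphi'$ be a triangle wave starting at zero, with slopes $\pm\theta/\bar v^2$ and amplitude $\eta$. Define

$$Z=\{z=\varphi(x),\ \ \dot z=\varphi'(x)\dot x,\ \ 0\le\dot x\le\bar v\}.$$

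This system has braking time $(1+\eta)\bar v=\tau$. The *nominal* trajectory starts at rest at $x=-\bar v^2/(2\theta)$, accelerates at rate $\theta$ until $x=0$, and then keeps $\dot x=\bar v$. It is safe and has load $\theta$.

For any safe trajectory, write $\sigma=\dot x/\bar v$. Where $x>0$ and $\sigma>0$, we have $\ddot z=\varphi''\dot x^2+\varphi'\ddot x$ almost everywhere. Hence $|\ddot z|\ge\theta\sigma^2-\eta\bar v|\dot\sigma|$, and the actuator limit gives

$$\tau_\eta|\dot\sigma|\le1-\theta\sigma^2.\tag{6}$$

This also holds almost everywhere on $\{\sigma=0\}$, where $\dot\sigma=0$ almost everywhere. Since $x$ is nondecreasing, (6) applies at all times after $x$ becomes positive.

***Part (a).*** For $\theta<1$, integrating (6) shows that passing from $\sigma=1$ to $\sigma=0$ takes time at least $(\tau_\eta/\tau)N_\varepsilon$. For $\theta=1$, integrate backwards from the stopping time. Every state of $\mathrm{Rec}_N$ with $x>0$ then satisfies

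$$\sigma\le\tanh(N/\tau_\eta),\tag{7}$$

whereas the states with $\sigma=1$ are viable. Let $\eta\to0$.

***Part (b).*** Take $\theta=1$ and $r=\dot x/\bar v$. The nominal trajectory gives $V^*\ge e^{-\beta\bar v}$. For any safe trajectory, the integral of $\sigma$ over the times with $x\le0$ is at most $\bar v/2$. By (7), $V_N\le\beta\bar v/2+\tanh(N/\tau_\eta)$. Letting $\beta,\eta\to0$ matches Theorem 5.1(c).

***Part (c).*** Let the learned policy play the nominal input as a function of the clock. Choose a decision time $t_0$ at which the nominal position $x_0$ is positive. Compare $Z$ with the dead end

$$Z'=Z\cap\{x\le x_0+\bar vH+\eta\}.$$

In $Z$ the shield never overrides. A trajectory submitted at a decision up to and including $t_0$ satisfies $x\le x_0+\bar vH$ until it leaves $Z$, so it receives the same answer in both environments. The shield therefore follows the nominal trajectory until $t_0+h$ in $Z'$ as well.

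From then on it must keep $x$ bounded, which forces $\liminf\sigma=0$. Put

$$G(\sigma)=-\frac{\tau_\eta}{2\theta}\ln(1-\theta\sigma^2).$$

By (6), $|dG/dt|\le\sigma=\dot x/\bar v$. The robot therefore travels a further distance of at least $\bar vG(1)$. Hence $\bar v(H-h)+\eta\ge\bar v(\tau_\eta/\tau)L_\varepsilon$. Let $\eta\to0$. $\square$

### A.4 Proof of Theorem 6.2

Theorem 5.2 gives the upper bound in (a). Both lower bounds use one construction.

***The system.*** Fix a small $\eta>0$, and put

$$\bar v=(1-\eta)\tau,\qquad b_0=(1-\eta)b,\qquad j=(1-\eta)\kappa,\qquad\alpha=j/\Omega.$$

Choose $\Omega$ so large that $\alpha\le\eta$, $\alpha/\Omega\le\eta\tau$ and $\bar v+3/\Omega\le(1-\alpha)\tau$. Let $q=(x,z)\in\mathbb R\times\mathbb C$, with dynamics

$$u_x=\ddot x,\qquad u_z=\ddot z+b_0e^{i\Omega x/\bar v}\,\frac{\dot x}{\bar v}-i\alpha e^{i\Omega t},\qquad|u_x|+|u_z|\le1.$$

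The last two terms of $u_z$ are $B\dot q$ and $g$. Put $P=\theta-b_0+i\theta\alpha$, so that $|P|\le3$, and define

$$\varphi(x)=-P\Omega^{-2}e^{i\Omega x/\bar v},\qquad Z_w=\{|z-\varphi(x)|\le w,\ \ 0\le\dot x\le\bar v\}.$$

Along the nominal trajectory $x=\bar vt$, $z=\varphi(x)$, the force $f=u-g$ satisfies $g+f/\theta=(0,e^{i\Omega t})\in U$. So its load is at most $\theta$. In the norm defining $U$, its velocity is at most $\bar v+3/\Omega$, and $|B\dot q|=b_0$. Since $g$ is $j$-Lipschitz, Lemma A.3 shows that it has type $(\varepsilon,\tau,b,\kappa)$.

***The delay inequality.*** For a safe trajectory in $Z_0$, write $s=x/\bar v$, $\sigma=\dot s$ and $D=t-s$. Then $\dot D=1-\sigma\ge0$, and stopping means $\dot D=1$. Differentiation gives $\ddot z=(\sigma^2P-iP\dot\sigma/\Omega)e^{i\Omega s}$. Therefore

$$\operatorname{Re}\big(u_ze^{-i\Omega s}\big)=\theta\sigma^2+b_0\sigma(1-\sigma)+\alpha\sin(\Omega D)+\frac{\theta\alpha}{\Omega}\dot\sigma.$$

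Since $|u_x|=\bar v|\dot\sigma|$, the actuator limit implies

$$(\bar v-\alpha/\Omega)\,|\ddot D|\le1-\theta\sigma^2-b_0\sigma(1-\sigma)-\alpha\sin(\Omega D).$$

Put $\tau_1=(1-2\eta)\tau$, $\kappa_1=(1-2\eta)\kappa$ and $c_1=2-b+4\eta$. Choose $\delta\in(0,\eta]$ so that $\alpha\sin(\Omega D)\ge\kappa_1D$ on $[0,\delta]$. Call $\{0\le D,\dot D\le\delta\}$ *the box*. We have $1-\theta\sigma^2\le\varepsilon+2\dot D$, and $b_0\sigma\ge b-4\eta$ in the box. Hence, in the box,

$$\tau_1\ddot D\le\varepsilon+c_1\dot D-\kappa_1D.\tag{8}$$

Neither $\delta$ nor the constants $K$ below depend on $\varepsilon$. A recovery from the nominal initial state begins with $D=\dot D=0$ and must leave the box.

***Part (a).*** The polynomial $\tau_1\lambda^2-c_1\lambda+\kappa_1$ has real roots $0\le\mu_1<\lambda_1$. By (8), $Y=\dot D-\mu_1D$ satisfies $\dot Y\le\varepsilon/\tau_1+\lambda_1Y$. Thus $Y\le\varepsilon e^{\lambda_1t}/(\tau_1\lambda_1)$. A second integration gives $D,\dot D\le K\varepsilon e^{\lambda_1t}$ until the box is left. Hence

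$$N^*(\varepsilon)\ge\lambda_1^{-1}\ln\frac{\delta}{K\varepsilon}.$$

Let $\varepsilon\to0$ and then $\eta\to0$. Since $\lambda_1\to\Lambda/\tau$, part (a) follows.

***Part (b), zero width.*** For small $\eta$ the roots are $\rho\pm i\omega$ with $\omega>0$. Put $T=\pi/\omega$, $E=D-\varepsilon/\kappa_1$ and $W=e^{-\rho t}E$. Then (8) reads $\ddot W+\omega^2W\le0$.

Suppose that the trajectory is in the box on $[t,t+T]$. Multiplying by $\sin\omega(t'-t)\ge0$ and integrating by parts over $t'\in[t,t+T]$ gives $W(t)+W(t+T)\le0$. Since $E$ is nondecreasing, this forces $E(t)\le0$, that is, $D(t)\le\varepsilon/\kappa_1$.

Now suppose that the trajectory is in the box on $[t_*-2T,t_*]$. Then

$$0\le D(t_*-2T)\le D(t_*-T)\le\varepsilon/\kappa_1.$$

By the mean value theorem, some $t_0\in[t_*-2T,t_*-T]$ has $\dot D(t_0)\le\varepsilon/(\kappa_1T)$. Applying Grönwall's inequality to $\tau_1\ddot D\le\varepsilon+c_1\dot D$ on $[t_0,t_*]$ gives

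$$\max\big(D(t_*),\dot D(t_*)\big)\le K\varepsilon.\tag{9}$$

Grönwall's inequality also gives (9) when $t_*\le2T$ and the trajectory is in the box on $[0,t_*]$, starting from $D=\dot D=0$. If $\varepsilon<\delta/K$, there is thus no first time at which $\max(D,\dot D)=\delta$. The robot never stops in $Z_0$.

***Part (b), positive width.*** Fix such an $\varepsilon$, and suppose that recoveries exist in $Z_{w_n}$ with $w_n\to0$. Extend them by rest. Each has $D,\dot D\ge0$, and a first time $t_n$ at which $\max(D,\dot D)=\delta$.

Pass to a subsequence on which $t_n$ converges or tends to infinity. In the second case, shift $t$ and $s$ by a common multiple of $2\pi/\Omega$ so that the shifted times $t_n$ are bounded. This preserves the system and the delay.

The accelerations are uniformly bounded, and the positions are locally uniformly bounded. So a further subsequence converges locally in $C^1$, with $t_n\to t_*$. The inputs converge weakly and $U$ is closed and convex, so the limit is a safe trajectory in $Z_0$.

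In the first case the limit is in the box on $[0,t_*]$ and starts from $D=\dot D=0$. In the second it is in the box on $(-\infty,t_*]$. In both cases $\max(D,\dot D)=\delta$ at $t_*$, which contradicts (9). Hence for some $w>0$ no recovery exists. $\square$

### A.5 Other Robot Models

**Proposition A.4.**

*(a) Disturbances. In a static system, replace $g(q)$ by $g(q,\xi)\in U(q)$, where an adversary chooses any measurable signal $\xi$ with values in a fixed set. Measure loads from $g(q,\xi)$, and assume braking time $\tau$ for every value of $\xi$. Suppose that, from some state, a nonanticipative strategy that observes the current $\xi$ is safe with reserve $\varepsilon$ against every signal. Then a nonanticipative strategy stops safely within time $N_\varepsilon$ against every signal.*

*(b) Discrete time. Let $q_{k+1}-2q_k+q_{k-1}=h^2u_k$ with $|u_k|\le a$. Suppose that an infinite trajectory from $(q_{-1},q_0)$ has $|u_k|\le\theta a$ and $|q_{k+1}-q_k|\le h\tau a$. Then the robot can stop within $\lceil\ln(1/\varepsilon)/\ln(1+\theta h/\tau)\rceil$ steps, visiting only points of the polygonal line through the $q_k$.*

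*(c) Higher derivatives. Impose $|q^{(j)}|\le a_j$ for $1\le j\le k$, where each $a_j>0$. Suppose that an infinite trajectory has $|\dot q|\le a_1$ and $|q^{(j)}|\le\theta a_j$ for $j\ge2$, with $\varepsilon\le1/2$. Then the robot can stop along the same path in time $O(\ln(1/\varepsilon))$. The constant depends only on $k$ and the $a_j$.*

*Proof.* (a) Feed the signal $\xi\circ s^{-1}$ to the given strategy and apply (3) to its output. The map $s$ is fixed and increasing, so the result is nonanticipative. The disturbance at real time $t$ equals the one supplied at time $s(t)$. The load estimate of Theorem A.1 therefore applies unchanged.

(b) Let $\Gamma$ be the piecewise linear curve with $\Gamma(k)=q_k$. Put $s_{-1}=-1$ and $\sigma_{-1}=1$, and define

$$s_{k+1}=s_k+\sigma_k,\qquad\sigma_k=\max\Big\{0,\ \sigma_{k-1}-\frac h\tau(1-\theta\sigma_{k-1})\Big\}.$$

The second difference of $\Gamma(s_k)$ equals

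$$\int_{s_k}^{s_k+\sigma_k}\big(\Gamma'(s)-\Gamma'(s-\sigma_k)\big)\,ds-\int_{s_k-\sigma_{k-1}}^{s_k-\sigma_k}\Gamma'(s)\,ds.$$

Since $\sigma_k\le1$, the first integrand is almost everywhere either zero or some $h^2u_i$. The norm of the second difference is therefore at most

$$ah^2\Big[\theta\sigma_k+\frac\tau h(\sigma_{k-1}-\sigma_k)\Big]\le ah^2.$$

While $\sigma_k>0$, we have $1>1-\theta\sigma_k=\varepsilon(1+\theta h/\tau)^{k+1}$. This gives the number of steps.

(c) For $c\in(0,1]$, put $m_0(t)=\min\{1,\varepsilon e^{c\max(t,0)}\}$. Let $m=m_0*\chi$, where $\chi$ is a fixed smooth probability density supported in $[0,1]$, and put $\sigma=(1-m)/\theta$. Then $\sigma$ is smooth, equals $1$ for $t\le0$, and vanishes for $t\ge1+c^{-1}\ln(1/\varepsilon)$.

On $[t-1,t]$ we have $0\le m_0'\le c\,m_0(t)\le ce^c\,m(t)$ almost everywhere. Since $m^{(i)}=m_0'*\chi^{(i-1)}$, it follows that $|\sigma^{(i)}|\le Kcm$ for $1\le i<k$.

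Define $\tilde q$ by (3). By the chain rule, $\tilde q^{(j)}-\sigma^jq^{(j)}$ is a finite sum of lower derivatives of $q$, each multiplied by a monomial containing at least one derivative of $\sigma$. For $j\ge2$, therefore,

$$|\tilde q^{(j)}|\le a_j(\theta\sigma+K'cm)=a_j(1-m+K'cm),$$

where $K'$ depends only on $k$ and the $a_j$. The speed limit holds because $\sigma\le1$. Choose $c=\min(1,1/K')$. $\square$
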